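# The Exact Triangle Inequality for the LINSCAN Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The LINSCAN algorithm of Dennehy, Zou, Semnani, Fialko and Cloninger clusters data using a distance $D$ between Gaussians that is not a metric. Its main theorem is a relaxed triangle inequality whose error is of first order in the step size and includes a commutator term. In this paper, we find the exact maximum of $D(P,K)$ given $D(P,Q)$ and $D(Q,K)$, in every dimension, together with all triples that attain it. The true error is of second order, and no commutator term is needed. We extend the result to chains of any length, which gives optimal bounds on cluster diameters in terms of the number and size of steps. The key fact is that the inverse hyperbolic sine of the covariance part of $D$ is a metric on positive definite matrices.

## 1 Introduction

Density-based algorithms such as DBSCAN [5] and OPTICS [1] build a cluster by following short steps from point to point. When the steps are measured in a metric, the triangle inequality controls how far this process can travel. For other distances, a substitute has to be proved.

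LINSCAN [4] is an algorithm of this kind, designed to separate nearly linear clusters such as those formed by earthquakes along faults. It represents each data point by a Gaussian and measures steps with a distance $D$ modeled on the Kullback–Leibler (KL) divergence. In this paper, we determine exactly how far $D$ is from satisfying the triangle inequality.

### 1.1 Motivating Problem

The main theorem of [4] states that $D(P,Q),D(Q,K)\le\epsilon$ implies

$$
D(P,K)\le D(P,Q)+D(Q,K)+\sqrt2\,\epsilon+\sqrt2\,\epsilon\sqrt{1+\epsilon}+\epsilon^2+E(P,Q,K). \tag{1}
$$

Here $E\ge0$ vanishes for commuting covariances. In general it is bounded by norms of commutators, with constants that depend on ratios of eigenvalues.

Even when $E=0$, the error in (1) exceeds $2\sqrt2\,\epsilon$, which is more than the two steps combined. The dependence on eigenvalues is also a concern, since nearly linear clusters have nearly singular covariances. We therefore ask for the largest value of $D(P,K)$ compatible with given values of $D(P,Q)$ and $D(Q,K)$.

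### 1.2 Contributions

1. We prove that the covariance part of $D$ is the hyperbolic sine of a metric (Lemma 3.1).

2. We answer the question above in closed form and classify the extremal triples (Theorem 3.2). As $\epsilon\to0$, the worst error is $(\frac14+o(1))\epsilon^2$, whatever the dimension and the conditioning. For $\epsilon\le7$ the result implies (1) with $E$ deleted. It also shows that (1) needs correcting for large $\epsilon$ (Section 4).

3. We describe all possible triples of pairwise distances, and show that $\log(1+\gamma D)$ is a metric exactly when $\gamma\ge2$ (Corollary 3.3).

4. We prove a sharp inequality for chains with any number of steps (Theorem 3.4).

### 1.3 Notation

All Gaussians $P=\mathcal N(\mu_P,\Sigma_P)$ are on $\mathbb R^d$, $d\ge1$, and have positive definite covariance. We write $\|v\|_A=\sqrt{v^TAv}$, and $\|\cdot\|_F$ for the Frobenius norm. The extremal examples come from the family

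$$
G_{m,x}=\mathcal N\big(me_1,\ \operatorname{diag}(e^x,1,\dots,1)\big),\qquad m,x\in\mathbb R .
$$

## 2 Background: LINSCAN

### 2.1 The Embedding and Distance

LINSCAN fits a Gaussian to the nearest neighbors of each data point and scales its covariance to have spectral norm one. It then runs OPTICS with the distance $D=C+M$, where

$$
C(P,Q)=\tfrac12\big\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-I\big\|_F+\tfrac12\big\|\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}-I\big\|_F,
$$

$$
M(P,Q)=\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_P^{-1}}+\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_Q^{-1}} .
$$

The function $D$ is symmetric and vanishes only when $P=Q$ [4, Lemma 3.1]. The part $C$ depends only on the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$. Both $C$ and $M$ are unchanged when the same invertible affine map is applied to $P$ and $Q$. On the family above,

$$
D(G_{m,x},G_{m',x'})=\sinh|x-x'|+\frac{|m-m'|}{\sqrt2}\big(e^{-x/2}+e^{-x'/2}\big). \tag{2}
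$$

### 2.2 Related Work

We know of no earlier improvement of (1). The closest results concern other distances between Gaussians.

**KL Divergence:** Zhang et al. [8] proved a dimension-free relaxed triangle inequality for the KL divergence between Gaussians. Xiao et al. [7] then found the exact supremum and its equality cases. Theorem 3.2 answers their question for $D$, and we borrow their outline: normalize the middle Gaussian, divide each step into a mean share and a covariance share, and optimize over the shares.

The estimates needed here are different, because the covariance part of KL is a sum over eigenvalues while $C$ is a sum of two norms. The answer also differs in kind. The extremal triples for KL always have equal means, whereas for $D$ this fails when the steps are short.

**Relative Norms of Covariances:** Ashtiani and Liaw [3, Lemma 3.2] proved a triangle inequality with a factor $3/2$, for steps of size at most one, for a relative distance between covariances. Arbas, Ashtiani and Liaw [2, Lemma 4.1] give such an inequality for a maximum of relative Frobenius and Mahalanobis terms. Franks et al. [6, Appendix E] give a local triangle inequality, up to constants, for the relative Frobenius error. These results already avoid commutators. They lose a constant factor, however, and do not give the exact bound for $D$.

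## 3 New Result: The Exact Triangle Inequality

### 3.1 The Covariance Part

Define $\delta(P,Q)=\operatorname{arsinh}C(P,Q)$.

**Lemma 3.1.** *For all Gaussians $P,Q,K$,*

$$
\delta(P,K)\le\delta(P,Q)+\delta(Q,K).
$$

*Hence $\delta$ is a metric on positive definite covariance matrices.*

Appendix A contains the proof. Inequalities of this type are often proved by majorization of log-eigenvalues, but $C$ is not monotone for that order. For example, the spectrum $(R,3,3)$ gives a larger value than $(R,9,1)$ when $R$ is large. We instead estimate the two Frobenius norms together, so that growth in one is offset by decay in the other.

### 3.2 Behavior of the Full Distance

For $a=\sinh\sigma$ and $b=\sinh\tau$ with $\sigma,\tau\ge0$, set

$$
F(a,b)=\max\Big\{\sinh(\sigma+\tau),\quad a+\frac{1+e^{\sigma/2}}2\,b,\quad b+\frac{1+e^{\tau/2}}2\,a\Big\}. \tag{3}
$$

The first entry equals $a\sqrt{1+b^2}+b\sqrt{1+a^2}$.

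**Theorem 3.2.** *For every $d\ge1$ and all $a,b\ge0$,*

$$
\max\{D(P,K):\ D(P,Q)=a,\ D(Q,K)=b\}=F(a,b).
$$

*For $a,b>0$, a triple attains the maximum if and only if an invertible affine map takes it to one of the following, and the corresponding entry of (3) is a largest one:*

1. $(G_{0,-\sigma},\,G_{0,0},\,G_{0,\tau})$ *or* $(G_{0,\sigma},\,G_{0,0},\,G_{0,-\tau})$;
2. $(G_{0,-\sigma},\,G_{0,0},\,G_{b/\sqrt2,\,0})$;
3. $(G_{a/\sqrt2,\,0},\,G_{0,0},\,G_{0,-\tau})$.

The proof is in Appendices B and C. Lemma 3.1 reduces the problem to deciding how much of each step to spend on the covariance. After a change of variables the resulting bound is convex in each share, so an extremal step changes only the covariance or only the mean.

For $d\ge2$, the normalization used by LINSCAN does not lower the maximum. Shrinking the first coordinate makes all covariances in these examples have spectral norm one and arbitrarily large condition number.

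To read off the error, put $\kappa(s)=(e^{s/2}+1+e^{-s/2}+e^{-s})^{-1}$. The identities

$$
\cosh s-1=\tanh(s/2)\sinh s,\qquad \tfrac12(e^{s/2}-1)=\kappa(s)\sinh s \tag{4}
$$

turn (3) into

$$
F(a,b)=a+b+ab\,\max\big\{\tanh\tfrac\sigma2+\tanh\tfrac\tau2,\ \kappa(\sigma),\ \kappa(\tau)\big\}. \tag{5}
$$

**Corollary 3.3.**

1. *If $D(P,Q)=a$ and $D(Q,K)=b$, then*
$$
D(P,K)\le a+b+ab\,\min\Big\{2,\ \max\Big\{\frac13,\frac{a+b}2\Big\}\Big\}.
$$
*The optimal coefficient of $ab$ tends to $1/4$ as $a,b\to0$ and to $2$ as $a,b\to\infty$.*
2. *For $\gamma>0$, the function $\log(1+\gamma D)$ is a metric if and only if $\gamma\ge2$.*
3. *Numbers $a,b\ge0$ and $c\ge\max\{a,b\}$ are the pairwise distances of three Gaussians if and only if $c\le F(a,b)$.*

Appendix D contains the proof. By part 2, the neighborhoods used by LINSCAN are balls in a true metric, so metric search structures can retrieve them exactly. By part 3, every inequality satisfied by the three pairwise distances of all triples follows from Theorem 3.2.

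### 3.3 Chains and Cluster Diameters

For $a_i=\sinh\tau_i\ge0$ and $S\subseteq\{1,\dots,n\}$, write $T_S=\sum_{i\in S}\tau_i$, and define

$$
F_n(a_1,\dots,a_n)=\max_S\Big\{\sinh T_S+\frac{1+e^{T_S/2}}2\sum_{i\notin S}a_i\Big\}. \tag{6}
$$

Let $\varrho$ be the real root of $\varrho^3=\varrho+1$, and let $L_*=2\log\varrho\approx0.5624$.

**Theorem 3.4.** *If $D(P_{i-1},P_i)\le a_i$ for $i=1,\dots,n$, then*

$$
D(P_0,P_n)\le F_n(a_1,\dots,a_n).
$$

*In every dimension, equality holds for a chain whose step lengths are $a_1,\dots,a_n$ in some order. If $L=\sum_i\tau_i\ge L_*$, then $F_n=\sinh L$, and equality is attained for every order. The threshold $L_*$ cannot be lowered.*

The proof is in Appendix B. Suppose that any two points of a cluster are joined by at most $n$ steps of length at most $\epsilon$. Then its diameter is at most $F_n(\epsilon,\dots,\epsilon)$, and no smaller bound holds for all such sets of Gaussians. Once $n\operatorname{arsinh}\epsilon\ge L_*$, this bound equals $\sinh(n\operatorname{arsinh}\epsilon)$.

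Lemma 3.1 also limits how quickly a cluster can turn. Let $d=2$, and suppose the covariances at the two ends of such a chain both have eigenvalues $1$ and $\lambda$, with principal axes at angle $\phi$. Their relative eigenvalues are $e^{\pm x}$, where $2\cosh x=2+\lambda^{-1}(1-\lambda)^2\sin^2\phi$. Since $C^2=4\cosh x(\cosh x-1)$, we have $\cosh\delta=2\cosh x-1$. Therefore

$$
n\operatorname{arsinh}\epsilon\ \ge\ \operatorname{arcosh}\Big(1+\frac{(1-\lambda)^2}{\lambda}\sin^2\phi\Big).
$$

## 4 Numerical Comparison

The table evaluates the two error terms at $a=b=\epsilon$.

| $\epsilon$ | Error in (1), omitting $E$ | Exact error $F(\epsilon,\epsilon)-2\epsilon$ |
|---|---|---|
| $0.01$ | $0.0285$ | $0.0000251$ |
| $0.1$ | $0.300$ | $0.00256$ |
| $1$ | $4.41$ | $0.828$ |
| $8$ | $109.3$ | $113.0$ |

For all $\epsilon\le7$, Theorem 3.2 implies (1) without $E$. Indeed, $\kappa<1/3$, so (5) bounds the error for $a,b\le\epsilon$ by the larger of $\epsilon^2/3$ and $2\epsilon(\sqrt{1+\epsilon^2}-1)$. It therefore suffices to check

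$$
2\big(\sqrt{1+\epsilon^2}-1\big)\le\sqrt2+\sqrt{2+2\epsilon}+\epsilon\qquad(0\le\epsilon\le7).
$$

The left side is convex, the right side is concave, and the inequality holds at both endpoints.

The last row shows that (1) is false as stated for $\epsilon=8$. The first triple in Theorem 3.2 has commuting covariances and $D(P,K)=16\sqrt{65}>128$, while the right side of (1) is $80+32\sqrt2<126$. The proof in [4] bounds each Frobenius norm by $\epsilon$, although the factor $1/2$ in $D$ allows one of them to be close to $2\epsilon$.

## 5 Conclusion

We have determined the optimal triangle inequality for the LINSCAN distance, with its equality cases, and the optimal bound for a chain in terms of its unordered step lengths. The bounds do not depend on the dimension, the conditioning, or whether the covariances commute. One finer question is left open: the maximum for three or more unequal steps in a prescribed order when $\sum_i\tau_i<L_*$.

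## References

[1] M. Ankerst, M. M. Breunig, H.-P. Kriegel and J. Sander. OPTICS: Ordering points to identify the clustering structure. *SIGMOD Record* 28(2):49–60, 1999.

[2] J. Arbas, H. Ashtiani and C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. arXiv:2303.04288, 2023.

[3] H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. arXiv:2111.11320, 2021.

[4] A. Dennehy, X. Zou, S. J. Semnani, Y. Fialko and A. Cloninger. LINSCAN – A linearity based clustering algorithm. arXiv:2406.17952, 2024.

[5] M. Ester, H.-P. Kriegel, J. Sander and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 226–231, 1996.

[6] C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.

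[7] S. Xiao, Y. Zhang, C. Liu, Y. Ding, K. Li and K. Li. Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2602.02577, 2026.

[8] Y. Zhang, W. Liu, Z. Chen, J. Wang and K. Li. On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2102.05485, 2021.

## Appendix A: Proof of Lemma 3.1

Two classical devices appear below, and both are derived where used. One is the centering of a spectrum between its extremes, as in the Kantorovich inequality. The other is Le Cam's bound on total variation by the Hellinger affinity.

For a positive definite matrix $A$ with eigenvalues $e^{x_1},\dots,e^{x_d}$, define $\delta(A)\ge0$ and $J(A)$ by

$$
2\sinh\delta(A)=\|A-I\|_F+\|A^{-1}-I\|_F,\qquad J(A)=\sum_i(\cosh x_i-1).
$$

Also put

$$
m_\pm=\max\{0,\pm x_1,\dots,\pm x_d\},\qquad\alpha=m_+-m_-,\qquad\beta=m_++m_- .
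$$

Then $|2x_i-\alpha|\le\beta$ for every $i$. If $m_+$ and $m_-$ are both nonzero, they come from different indices.

**Lemma A.1.** *Let $s=\delta(A)$.*

1. *$\sum_i\sinh^2x_i\le\sinh^2s$. In particular $|x_i|\le s$, and if equality holds for one index, then all other $x_i$ vanish.*
2. *$J(A)\ge\cosh s-1$.*

*Proof.* Part 1 is the triangle inequality applied to $A-A^{-1}=(A-I)-(A^{-1}-I)$.

For part 2, use Cauchy–Schwarz and the identity $(e^{\pm x}-1)^2=2e^{\pm x}(\cosh x-1)$:

$$
\begin{aligned}
4\sinh^2s&\le2\cosh\tfrac\alpha2\,\Big(e^{-\alpha/2}\|A-I\|_F^2+e^{\alpha/2}\|A^{-1}-I\|_F^2\Big)\\
&=8\cosh\tfrac\alpha2\sum_i(\cosh x_i-1)\cosh\big(x_i-\tfrac\alpha2\big)\\
&\le8J(A)\cosh\tfrac\alpha2\cosh\tfrac\beta2\\
&=4J(A)(\cosh m_++\cosh m_-)\\
&\le4J(A)\,(2+J(A)).
\end{aligned}
$$

Thus $\cosh^2s\le(1+J(A))^2$. ∎

**Lemma A.2.** *Let $A,B$ be positive definite, with $s=\delta(A)$ and $t=\delta(B)$. Then*

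$$
\|A(B-I)\|_F+\|A^{-1}(B^{-1}-I)\|_F\le2\sinh(s+t)-2\sinh s .
$$

*If $t>0$ and equality holds, then $\max_i|x_i|=s$.*

*Proof.* If $t=0$, then $B=I$ and both sides vanish. Assume $t>0$, and let $B$ have eigenvalues $e^{y_j}$. Put

$$
p=\|B-I\|_F,\qquad q=\|B^{-1}-I\|_F,\qquad\lambda=\frac p{p+q},\qquad h=\tanh\frac t2,
$$

so that $p+q=2\sinh t$. Define

$$
f_j=\frac{(e^{y_j}-1)^2}{p(p+q)},\qquad g_j=\frac{(e^{-y_j}-1)^2}{q(p+q)} .
$$

Then $\sum_jf_j=\lambda$ and $\sum_jg_j=1-\lambda$.

*Step 1: an estimate for $B$.* Let

$$
\xi=2\lambda-1,\qquad\eta=\sum_j|f_j-g_j|,\qquad\zeta=2\sum_j\sqrt{f_jg_j}.
$$

By Cauchy–Schwarz,

$$
\eta^2\le\sum_j\big(\sqrt{f_j}-\sqrt{g_j}\big)^2\ \sum_j\big(\sqrt{f_j}+\sqrt{g_j}\big)^2=1-\zeta^2 .
$$

Since $|e^y-1|\,|e^{-y}-1|=2(\cosh y-1)$, we have

$$
\zeta=\frac{4J(B)}{(p+q)\sqrt{pq}},\qquad\text{while}\qquad\sqrt{1-\xi^2}=\frac{2\sqrt{pq}}{p+q}.
$$

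Applying Lemma A.1(2) to $B$ gives

$$
2-\xi^2-\eta^2\ \ge\ (1-\xi^2)+\zeta^2\ \ge\ 2\zeta\sqrt{1-\xi^2}\ =\ \frac{4J(B)}{\sinh^2t}\ \ge\ \frac4{1+\cosh t}\ =\ 2(1-h^2).
$$

Therefore

$$
\xi^2+\eta^2\le2h^2. \tag{7}
$$

*Step 2: separating $A$ from $B$.* Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $A$ and $B$. Set $W_{ij}=\langle u_i,v_j\rangle^2$, so that $\sum_iW_{ij}=1$. Then

$$
\|A(B-I)\|_F^2=(p+q)^2\,\lambda\sum_{i,j}W_{ij}e^{2x_i}f_j,
$$

$$
\|A^{-1}(B^{-1}-I)\|_F^2=(p+q)^2(1-\lambda)\sum_{i,j}W_{ij}e^{-2x_i}g_j .
$$

For $|w|\le\beta$ we have

$$
f_je^w+g_je^{-w}\le(f_j+g_j)\cosh\beta+|f_j-g_j|\sinh\beta .
$$

Let $N$ denote the left side of the lemma. Cauchy–Schwarz, followed by this bound with $w=2x_i-\alpha$, yields

$$
\begin{aligned}
\frac{N^2}{(p+q)^2}&\le\big(\lambda e^\alpha+(1-\lambda)e^{-\alpha}\big)\sum_{i,j}W_{ij}\big(f_je^{2x_i-\alpha}+g_je^{\alpha-2x_i}\big)\\
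&\le(\cosh\alpha+\xi\sinh\alpha)(\cosh\beta+\eta\sinh\beta).
\end{aligned} \tag{8}
$$

*Step 3: expanding the product.* Let $\nu_\pm=\sinh^2m_\pm$. By Lemma A.1(1), $\nu_++\nu_-\le\sinh^2s$. By (7), $|\xi\eta|\le h^2$. Hence

$$
\cosh\alpha\cosh\beta=1+\nu_++\nu_-\le\cosh^2s,
$$

$$
\xi\eta\sinh\alpha\sinh\beta=\xi\eta\,(\nu_+-\nu_-)\le h^2\sinh^2s .
$$

For the cross terms, Cauchy–Schwarz and (7) give

$$
\begin{aligned}
\xi\sinh\alpha\cosh\beta+\eta\cosh\alpha\sinh\beta
&=\frac{\eta+\xi}2\sinh2m_++\frac{\eta-\xi}2\sinh2m_-\\
&\le h\big(\sinh^22m_++\sinh^22m_-\big)^{1/2}\\
&=2h\big((\nu_++\nu_-)(1+\nu_++\nu_-)-2\nu_+\nu_-\big)^{1/2}\\
&\le2h\sinh s\cosh s .
\end{aligned} \tag{9}
$$

Adding the three estimates bounds the right side of (8) by $(\cosh s+h\sinh s)^2$. Since $h\sinh t=\cosh t-1$,

$$
N\le2\sinh t\,(\cosh s+h\sinh s)=2\sinh(s+t)-2\sinh s .
$$

Equality requires equality in the last line of (9). As $h>0$, this forces $\nu_+\nu_-=0$ and $\nu_++\nu_-=\sinh^2s$, so $\max\{m_+,m_-\}=s$. ∎

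We now prove Lemma 3.1 together with a description of its equality case.

**Lemma.** *Let $s=\delta(P,Q)$ and $t=\delta(Q,K)$. Then $\delta(P,K)\le s+t$. If $s,t>0$, $\Sigma_Q=I$, and equality holds, then for some unit vector $u$ and one choice of sign,*

$$
\Sigma_P=I+(e^{\pm s}-1)uu^T,\qquad\Sigma_K=I+(e^{\mp t}-1)uu^T. \tag{10}
$$

*Proof.* By affine invariance, assume $\Sigma_Q=I$. Put $A=\Sigma_P$ and $B=\Sigma_K^{-1}$. Then $\delta(A)=s$, $\delta(B)=t$, and $\delta(P,K)=\delta(A^{1/2}BA^{1/2})$. Write

$$
A^{1/2}BA^{1/2}-I=(A-I)+A^{1/2}(B-I)A^{1/2}, \tag{11}
$$

and use the same identity with $A,B$ replaced by their inverses.

For symmetric $Z$, computing in an eigenbasis of $A$ gives

$$
\|A^{1/2}ZA^{1/2}\|_F^2=\sum_{i,k}e^{x_i+x_k}Z_{ik}^2\le\sum_{i,k}\frac{e^{2x_i}+e^{2x_k}}2Z_{ik}^2=\|AZ\|_F^2 .
$$

The same holds for $A^{-1}$. By the triangle inequality for $\|\cdot\|_F$ and Lemma A.2,

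$$
2\sinh\delta(P,K)\le2\sinh s+\|A(B-I)\|_F+\|A^{-1}(B^{-1}-I)\|_F\le2\sinh(s+t).
$$

Suppose that $s,t>0$ and equality holds. Lemmas A.2 and A.1(1) give $A=I+(e^{\pm s}-1)uu^T$. The two summands in (11) are nonzero and give equality in the triangle inequality, so one is a positive multiple of the other. Thus $B-I$ is a positive multiple of $I-A^{-1}$. Since $\delta(B)=t$, we get $B=I+(e^{\pm t}-1)uu^T$ with the same sign, which is (10). ∎

## Appendix B: Proof of the Chain Inequality

We prove Theorem 3.4. Since $F_n$ is nondecreasing in each argument, we may assume $D(P_{i-1},P_i)=a_i$. Set

$$
t_i=\delta(P_{i-1},P_i)\in[0,\tau_i],\qquad T=\sum_it_i .
$$

Then $M(P_{i-1},P_i)=a_i-\sinh t_i$, and Lemma 3.1 gives $C(P_0,P_n)\le\sinh T$.

*Step 1: the means.* Write $|v|_k=\|v\|_{\Sigma_{P_k}^{-1}}$. By Lemma A.1(1), each of the norms $|\cdot|_{k-1}$ and $|\cdot|_k$ is at most $e^{t_k/2}$ times the other.

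Fix $i$, and let $v=\mu_{P_i}-\mu_{P_{i-1}}$. Put

$$
X=|v|_{i-1},\qquad Y=|v|_i,\qquad u=e^{t_i/2},\qquad r_-=\prod_{k<i}e^{t_k/2},\qquad r_+=\prod_{k>i}e^{t_k/2}.
$$

We have $\max\{X,Y\}\le\frac u{1+u}(X+Y)$. Since $r_\pm\ge1$, we also have $(r_--1)+(r_+-1)\le r_-r_+-1$. Hence

$$
|v|_0+|v|_n\le r_-X+r_+Y\le\Big(1+(r_-r_+-1)\frac u{1+u}\Big)(X+Y)=\frac{1+e^{T/2}}{1+e^{t_i/2}}\,(X+Y).
$$

Sum over $i$ and use the triangle inequality for $|\cdot|_0$ and $|\cdot|_n$. Adding the covariance part gives

$$
D(P_0,P_n)\le\Phi(t_1,\dots,t_n):=\sinh T+(1+e^{T/2})\sum_i\frac{a_i-\sinh t_i}{1+e^{t_i/2}} . \tag{12}
$$

*Step 2: maximizing $\Phi$ on the box $\prod_i[0,\tau_i]$.* Fix all variables except $t_i$, and put

$$
u=e^{t_i/2},\qquad z=\frac u{1+u},\qquad r=\prod_{k\ne i}e^{t_k/2}\ge1,\qquad H=\sum_{k\ne i}\frac{a_k-\sinh t_k}{1+e^{t_k/2}}\ge0 .
$$

In these variables,

$$
\Phi=\sinh T+H(1+ru)+\big(1+(r-1)z\big)(a_i-\sinh t_i).
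$$

Substitute the identities

$$
2(\sinh T-\sinh t_i)=(r^2-1)u^2+(1-r^{-2})u^{-2},\qquad2z\sinh t_i=u^2-u+1-u^{-1}.
$$

The result is

$$
\Phi=a_i+(r-1)a_iz+H(1+ru)+\frac{r-1}2\Big(ru^2+u-1+\frac1u+\frac{r+1}{r^2u^2}\Big). \tag{13}
$$

The functions $u=z/(1-z)$ and $u^{-1}=1/z-1$ are positive and strictly convex on $0<z<1$, and so are their squares. Thus $\Phi$ is convex in $z$, and strictly convex if $r>1$ or $H>0$.

Since $z$ is strictly increasing in $t_i$, we can move each $t_i$ in turn to $0$ or $\tau_i$ without decreasing $\Phi$. At the vertex where $t_i=\tau_i$ for $i\in S$ and $t_i=0$ otherwise, $\Phi$ equals the term of (6) indexed by $S$. This proves the inequality.

*Step 3: attainment.* Let $S$ attain the maximum in (6), and start at $G_{0,-T_S}$. For each $i\in S$, increase the second parameter by $\tau_i$. This reaches $G_{0,0}$. Then, for each $i\notin S$, increase the first parameter by $a_i/\sqrt2$. By (2), the steps have lengths $a_i$ and the endpoints are at distance $F_n$. If $S=\{1,\dots,n\}$, the steps can be taken in any order.

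*Step 4: the threshold.* For $u=e^{s/2}\ge1$,

$$
\kappa(s)=\frac{u^2}{(u+1)(u^2+1)},\qquad\tanh\frac s2=\frac{u^2-1}{u^2+1}.
$$

So $\kappa(s)\le\tanh(s/2)$ if and only if $u^3\ge u+1$, that is, $s\ge L_*$. Moreover, $\kappa$ increases on $[0,L_*]$, because the derivative of $1/\kappa$ with respect to $u$ is $(u^3-u-2)/u^3<0$ there. For $L\ge L_*$ these two facts give

$$
\kappa(s)\le\tanh(L/2)\qquad(0\le s\le L).
$$

Given $S$, put $s=T_S$ and $t=L-s$. On $[0,\infty)$, $\sinh$ is superadditive and $\tanh$ is subadditive. Hence $\sum_{i\notin S}a_i\le\sinh t$ and $\kappa(s)\le\tanh\frac s2+\tanh\frac t2$. By (4), the term of (6) indexed by $S$ is at most

$$
\sinh s+\sinh t+\big(\tanh\tfrac s2+\tanh\tfrac t2\big)\sinh s\sinh t=\sinh L .
$$

The full index set gives equality, so $F_n=\sinh L$.

Finally, let $0<L<L_*$, so that $\kappa(L)>\tanh(L/2)$. Take $n=2$, $\tau_1=L-\tau_2$, and $\tau_2>0$ small. By continuity, $\kappa(\tau_1)>\tanh\frac{\tau_1}2+\tanh\frac{\tau_2}2$. By (4), the term with $S=\{1\}$ then exceeds $\sinh L$. ∎

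## Appendix C: Proof of the Exact Triangle Inequality

We prove Theorem 3.2. For $n=2$, the three nonempty sets $S$ in (6) give the three entries of (3). The empty set gives $a+b$, which is no larger. Hence $F_2=F$, and Theorem 3.4 gives the upper bound.

By (2), each listed triple has step lengths $a,b$ and realizes the corresponding entry of (3). This proves the formula for the maximum and the sufficiency of the equality conditions.

Conversely, let $a,b>0$ and $D(P,K)=F(a,b)$. Normalize $Q=G_{0,0}$. By (12), the point $(t_1,t_2)=(\delta(P,Q),\delta(Q,K))$ maximizes $\Phi$, and $D(P,K)=\Phi(t_1,t_2)$.

When we vary one coordinate in (13), the other coordinate is either positive, giving $r>1$, or zero, giving $H>0$. The convexity is therefore strict, and $(t_1,t_2)$ is a vertex. It is not $(0,0)$, since $\Phi(0,0)=a+b<F(a,b)$. Three cases remain.

1. If $(t_1,t_2)=(\sigma,\tau)$, the three means coincide and $\delta(P,K)=\sigma+\tau$. By (10), an orthogonal map takes the triple to form 1.

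2. If $(t_1,t_2)=(\sigma,0)$, then $\mu_P=0$, $\Sigma_K=I$, and $\|\mu_K\|_2=b/\sqrt2$. Thus
$$
D(P,K)=a+\frac b2+\frac1{\sqrt2}\big\|\Sigma_P^{-1/2}\mu_K\big\|_2 .
$$
This equals $\Phi(\sigma,0)$ only if $\|\Sigma_P^{-1/2}\mu_K\|_2=e^{\sigma/2}\|\mu_K\|_2$. By Lemma A.1(1), $\mu_K$ is then an eigenvector of $\Sigma_P$ with eigenvalue $e^{-\sigma}$, and all other eigenvalues equal $1$. An orthogonal map takes the triple to form 2.

3. The case $(t_1,t_2)=(0,\tau)$ is symmetric and gives form 3. ∎

## Appendix D: Proof of Corollary 3.3

1. We have $\kappa<1/3$, $\kappa(0)=1/4$, and $\tanh(\sigma/2)=a/(1+\cosh\sigma)\le\min\{1,a/2\}$, with the same bound for $\tau$ and $b$. The inequality and both limits follow from (5).

2. Only the triangle inequality is in question. For $\log(1+\gamma D)$ it reads $D(P,K)\le a+b+\gamma ab$. By Theorem 3.2 and part 1, this holds for all triples exactly when $\gamma\ge2$.

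3. Necessity is Theorem 3.2. For sufficiency, let $\Gamma_a=\{(m,x):D(G_{m,x},G_{0,0})=a\}$. By (2), this set is the union of the two graphs
$$
m=\pm\frac{\sqrt2\,(a-\sinh|x|)}{1+e^{-x/2}},\qquad|x|\le\sigma .
$$
The graphs meet at their endpoints, so $\Gamma_a\times\Gamma_b$ is connected. On this product, the continuous function $D(G_{m,x},G_{m',x'})$ takes the value $F(a,b)$ at one of the triples of Theorem 3.2. It takes the value $|a-b|$ at $x=x'=0$, $m=a/\sqrt2$, $m'=b/\sqrt2$. Since $|a-b|\le c\le F(a,b)$, it also takes the value $c$. ∎
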